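\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\gap}{\operatorname{Gap}}
\newcommand{\tgap}{\operatorname{TGap}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\BR}{\operatorname{BR}}
\newcommand{\FW}{\operatorname{FW}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\|#1\|}
\DeclareMathOperator*{\argmin}{argmin}

\title{Fictitious Play and Optimal Best-Response Learning\\ in Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

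\begin{document}
\maketitle

\begin{abstract}
We study learning in smooth monotone games when the players can compute best responses to linear losses but cannot project onto their action sets. We determine the optimal dimension-free last-iterate rates in this model. First, \emph{fictitious play}, with arbitrary tie-breaking, converges at rate $\cO(1/\log T)$ in every smooth monotone game. Only asymptotic convergence was known in this generality. The rate is optimal among all dynamics that best respond to linear combinations of gradients. The same proof shows that fictitious play reaches an $\varepsilon$-equilibrium of every zero-sum matrix game with $n$ actions in $n^{\cO(1/\varepsilon)}$ rounds, whereas the bound of Robinson and Shapiro is exponential in $n$. Second, adding an anchor and optimism to fictitious play makes it exponentially faster. With $B$ best responses per round, the resulting algorithm has last-iterate rate $\cO(1/T+1/\sqrt{BT})$ in smooth monotone games and regret $\cO(\sqrt T+T^{3/4}/B^{1/4})$ against an adversary. Both bounds are optimal for every $B$.
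\end{abstract}

\section{Introduction}

We consider players who repeatedly play an unknown smooth monotone game \citep{rosen} and observe only the gradients of their own losses. The class contains zero-sum matrix games, convex-concave games and zero-sum polymatrix games. \citet{cz} showed that one algorithm, accelerated optimistic gradient (AOG), is \emph{doubly optimal} in this setting. It has $\cO(\sqrt T)$ regret against an adversary, and in self-play the profile played in round $T$ is an $\cO(1/T)$-approximate Nash equilibrium. Their motivation is to explain equilibrium as the outcome of simple adaptive behavior.

AOG computes two Euclidean projections in each round. The classical models of adaptive behavior ask less of a player, namely the ability to \emph{best respond}. The difference is also computational. If actions are flows, distributions over matchings or density matrices, a best response is a shortest path, an assignment or an eigenvector. A projection is a quadratic program over the whole set. This suggests the following question.
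\begin{equation}\label{eq:q}
\begin{gathered}
\textit{How fast can day-to-day play approach a Nash equilibrium of a monotone game}\\
\textit{if the players can only best respond, and can they have optimal regret as well?}
\end{gathered}\tag{$*$}
\end{equation}

Little is known about \eqref{eq:q}, even for the oldest learning rule. In \emph{fictitious play} \citep{brown}, each player moves a $1/t$ fraction of the way toward a best response in round $t$. \citet{robinson} proved that it converges in zero-sum matrix games. \citet{shapiro} extracted from her proof the rate $\cO(T^{-1/(n-2)})$, where $n$ is the total number of actions. This guarantees a constant accuracy only after a number of rounds exponential in $n$. The rate $\cO(1/\sqrt T)$ conjectured by \citet{karlin} is false \citep{dp,wang}. For nonlinear monotone operators, even convergence was a conjecture of \citet{hammond} until the recent work of \citet{hough}. To our knowledge, no rate is known under monotonicity and smoothness alone.

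\subsection{Our Contributions}

Let $L$ be the smoothness of the game and $D$ the diameter of the set of profiles. All convergence rates below concern the gap function at the profile actually played.

\paragraph{The rate of fictitious play.}
We prove that fictitious play has gap at most $15LD^2/\ln T$ in every smooth monotone game (Theorem~\ref{thm:fp}). The bound holds for all compact convex action sets and all tie-breaking rules, and it does not depend on the dimension. It is tight, and no other way of forming beliefs improves it. Every dynamics that best responds only to linear combinations of gradients, including the double oracle method, has worst-case gap $\Omega(LD^2/\log T)$ (Theorem~\ref{thm:span}).

\paragraph{Matrix games.}
In a zero-sum matrix game with $n$ actions and payoffs in $[-1,1]$, our argument bounds the duality gap of fictitious play by $\cO(\log n/\log T)$ (Corollary~\ref{cor:matrix}). Thus, for every fixed accuracy, \emph{Brown's original process converges in polynomially many rounds}.

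\paragraph{A doubly optimal algorithm.}
We introduce \emph{anchored optimistic fictitious play} (Algorithm~\ref{alg}), a deterministic and uncoupled algorithm that uses at most $B$ best responses per round. Put
\[
K_T=\min\{T,\sqrt{BT}\}.
\]
\begin{description}
\item[Last-iterate rate:] in self-play, the gap in every round $T\ge3$ is $\cO(LD^2/K_T)$ (Theorem~\ref{thm:last}).
\item[Regret:] against an adversary, the regret is $\cO(T/\sqrt{K_T})$ (Theorem~\ref{thm:regret}).
\end{description}
No algorithm with the same budget improves either order (Theorem~\ref{thm:lower}), which answers \eqref{eq:q}. One best response per round suffices for the rate $1/\sqrt T$ that Karlin hoped for, in all smooth monotone games. The guarantees of AOG at time $T$ are recovered when $B\ge T$, and they require $B=\Omega(T)$. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
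\toprule
Algorithm & Work per round & Adversarial regret & Last-iterate rate\\
\midrule
AOG \citep{cz} & 2 projections & $\cO(\sqrt T)$ & $\cO(1/T)$\\
Fictitious play \citep{hough} & 1 best response & linear & $o(1)$\\
Fictitious play (\textbf{this paper}) & 1 best response & linear & $\Theta(1/\log T)$\\
Algorithm~\ref{alg} (\textbf{this paper}) & 1 best response & $\Theta(T^{3/4})$ & $\Theta(1/\sqrt T)$\\
Algorithm~\ref{alg} (\textbf{this paper}) & $B$ best responses & $\Theta(T/\sqrt{K_T})$ & $\Theta(1/K_T)$\\
\bottomrule
\end{tabular}
\caption{Learning in smooth monotone games. In the lower bounds, the dimension may grow with $T$.}
\label{tab}
\end{table}

\paragraph{Technique.}
Robinson's proof is an induction on the number of actions. We instead compare the process with its own past on all time scales at once. Best responding gives one inequality for each time window, and monotonicity gives another. We combine them with weights for which the gap is counted $\ln T$ times and the remaining terms form a discrete Hilbert transform. The classical inequalities of Hilbert and M.~Riesz bound those terms. For the faster algorithm, we use a potential function that is a regularized version of the gap. It is sensitive only to the error in \emph{value} of each smoothed best response, which the Frank--Wolfe method reduces cheaply.

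\section{Preliminaries}

\paragraph{Basic Notation.}
We write $[T]=\{1,\dots,T\}$ and $a_+=\max\{a,0\}$, and $\Delta_d$ is the probability simplex in $\R^d$. The norm $\nm{\cdot}$ is Euclidean everywhere except in Section~\ref{sec:fp}. Superscripts index players and subscripts index time.

\subsection{Monotone Games and Gap Functions}

Each player $i\in[N]$ has a compact convex action set $\X^i$ and a loss $\ell^i$ on $\X=\prod_i\X^i\subseteq\R^n$. The loss is convex and differentiable in the player's own action. Let $V^i=\nabla_{x^i}\ell^i$ and $V=(V^1,\dots,V^N)$. The game is \emph{monotone} and \emph{$L$-smooth} if, for all $x,x'\in\X$,
\[
\ip{V(x)-V(x'),x-x'}\ge0
\qquad\text{and}\qquad
\nm{V(x)-V(x')}\le L\nm{x-x'}.
\]
We assume that $\X$ has diameter at most $D$. The diameters $D_i$ of the sets $\X^i$ then satisfy $\sum_iD_i^2\le D^2$.

\begin{definition}
The gap and the total gap of a profile $x\in\X$ are
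\[
\gap(x)=\max_{u\in\X}\ip{V(x),x-u},
\qquad
\tgap(x)=\sum_{i=1}^N\Big(\ell^i(x)-\min_{u^i\in\X^i}\ell^i(u^i,x^{-i})\Big).
\]
\end{definition}

Both vanish exactly at Nash equilibria, and convexity gives $\tgap\le\gap$. We prove upper bounds for $\gap$ and lower bounds for $\tgap$, so each result holds for both.

\begin{example}[Zero-Sum Matrix Games]\label{ex}
Let $A\in[-1,1]^{n_1\times n_2}$, $n=n_1+n_2$, $\X=\Delta_{n_1}\times\Delta_{n_2}$, and $\ell^1(x)=-\ell^2(x)=\ip{x^1,Ax^2}$. Then $V(x)=(Ax^2,-A^\top x^1)$ is linear and $\ip{V(x),x}=0$. Both gaps equal the duality gap.
\end{example}

\subsection{Online Learning with Best Responses}

A \emph{best-response oracle} for a compact convex set $\Omega$, also called a linear minimization oracle, maps each vector $c$ to a point $\BR(c)\in\argmin_{u\in\Omega}\ip{c,u}$. Ties are broken arbitrarily. In Example~\ref{ex}, $\BR(V^i(x))$ is a best response to $x^{-i}$ in the usual sense.

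A learner is given a point $x_0\in\Omega$ and numerical parameters, such as an upper bound on the diameter. It has no other access to $\Omega$ than the oracle. In round $t$ it plays $w_t$, suffers a convex loss $f_t(w_t)$ and observes $g_t=\nabla f_t(w_t)$. It may then make up to $B\ge1$ oracle calls before the next round. A deterministic learner must play $w_t\in\Omega$ for every set, oracle and feedback sequence. A randomized learner is a distribution over deterministic learners. The regret is
\[
\Reg(T)=\sum_{t=1}^Tf_t(w_t)-\min_{u\in\Omega}\sum_{t=1}^Tf_t(u)
\le\max_{u\in\Omega}\sum_{t=1}^T\ip{g_t,w_t-u}.
\]
We call the right-hand side the \emph{linearized regret}. In a game, player $i$ has $\Omega=\X^i$ and observes $V^i$ at the profile played.

For a differentiable function $\psi$, let $\FW_k(\psi)=q_k$ be the result of $k$ Frank--Wolfe steps:
\[
q_0=x_0,\qquad q_{j+1}=q_j+\tfrac{2}{j+2}\big(\BR(\nabla\psi(q_j))-q_j\big).
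\]

\begin{lemma}[\citealp{fw}; \citealp{jaggi}, Theorem 1]\label{lem:fw}
Suppose that $\psi$ is convex, $\nabla\psi$ is $\lambda$-Lipschitz and $\Omega$ has diameter at most $D$. Then $\psi(\FW_k(\psi))-\min_\Omega\psi\le2\lambda D^2/(k+2)$ for all $k\ge1$.
\end{lemma}

\section{Best-Response Learning Algorithms and Games}\label{sec:alg}

\paragraph{Fictitious Play.}
Starting from any $x_0\in\X$, each player updates, for $t\ge1$,
\begin{equation}\label{FP}
s_t^i=\BR^i\big(V^i(x_{t-1})\big),
\qquad
x_t^i=x_{t-1}^i+\tfrac1t\big(s_t^i-x_{t-1}^i\big).\tag{FP}
\end{equation}
Thus $x_t$ is the average of $s_1,\dots,s_t$. This is the generalized fictitious play of \citet{hammond}. In the gradient feedback model, $x_t$ is the profile played. In a matrix game, $x_t$ is also the profile of empirical frequencies in Brown's process.

The rule has no parameters, but it has linear regret. On $[0,1]$, with linear losses whose slopes alternate between $1$ and $-2$, it converges to $1/2$ although the best action is $1$.

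\subsection{Anchored Optimistic Fictitious Play}

AOG combines optimism with a vanishing pull toward the initial point, called an \emph{anchor} \citep{halpern,yr}. We add the same two ingredients to fictitious play. A player keeps a weighted average $x_k$ of its past responses $z_1,\dots,z_k$. With $z_0=x_0$ and $\tau_k=2/(k+1)$, phase $k\ge1$ computes
\begin{equation}\label{AOFP}
\begin{aligned}
y_k&=(1-\tau_k)x_{k-1}+\tau_kz_{k-1},\\
z_k&=\FW_k(\psi_k),\qquad \psi_k(z)=\ip{\hat g_k,z}+2L\tau_k\nm{z-x_0}^2,\\
x_k&=(1-\tau_k)x_{k-1}+\tau_kz_k.
\end{aligned}\tag{AOFP}
\end{equation}
Only $y_k$ is played, and $\hat g_k$ is the gradient observed there. The first line is the optimistic step: it predicts the next average by repeating the last response. The quadratic term in the second line is the anchor.

\paragraph{Adapting to the Environment.}
Algorithm~\ref{alg} spreads the oracle calls of a phase over enough rounds to respect the budget. At the end of each phase it compares its own linearized regret with the threshold
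\[
\Theta_t=122LD^2\sum_{r=3}^t\frac1{K_r}.
\]
In self-play the threshold is never exceeded. If it is exceeded, the player changes to a standard blocked form of online Frank--Wolfe \citep{hk,gk}, described in Appendix~\ref{app:regret}. \citet{cz} use a threshold test for the same purpose.

\begin{algorithm}[ht]
\caption{Anchored optimistic fictitious play with a regret test}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in\Omega$, a budget $B\ge1$, and $L,D,G>0$. Set $z_0=x_0$.
\FOR{$k=1,2,\dots$}
\STATE Play $y_k$ in the next $n_k=\lceil(k+1)/B\rceil$ rounds. Let $\hat g_k$ be the first feedback received.
\STATE During these rounds, use $k$ oracle calls to compute $z_k$ and $x_k$ by \eqref{AOFP}.
\STATE After the last round $t$ of the phase, use one call to compute $\rho_t=\max_{u\in\Omega}\sum_{r=3}^t\ip{g_r,w_r-u}$.
\IF{$\rho_t>\Theta_t$}
\STATE Run the learner of Lemma~\ref{lem:fallback} in all remaining rounds.
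\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
In self-play the players use the same $B$, $L$ and $D$, and they exchange no messages. The gradient bound $G$ is used only after a failed test. Against an adversary, $L$ may be any positive number.
\end{remark}

\section{Convergence Rate of Fictitious Play in Monotone Games}\label{sec:fp}

The rule \eqref{FP} does not refer to a norm, so we may analyze it in any norm. In this section $\nm{\cdot}$ is an arbitrary norm on $\R^n$, and $\nm{\cdot}_*$ is its dual. The indices $i,j$ denote times.

\begin{definition}
The Hilbert constant $H$ of the norm is the least number such that
\[
\Big|\sum_{i,j\in[T],\ i\ne j}\frac{\ip{a_j,b_i}}{j-i}\Big|\le HT
\]
for all $T$ and all vectors with $\nm{a_j}_*\le1$ and $\nm{b_i}\le1$.
\end{definition}

Lemma~\ref{lem:H} below shows that $H\le\pi$ for the Euclidean norm and $H=\cO(\log n)$ for the $\ell_1$ norm.

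\begin{theorem}[Rate of Fictitious Play]\label{thm:fp}
Suppose that $V$ is monotone, that $\nm{V(x)-V(x')}_*\le L\nm{x-x'}$ on $\X$, and that $\X$ has diameter at most $D$ in the norm $\nm{\cdot}$. For any tie-breaking and every $T\ge2$, the iterates of \eqref{FP} satisfy
\[
\gap(x_T)\le\frac{(H+11)LD^2}{\ln T}.
\]
In particular, $\gap(x_T)\le15LD^2/\ln T$ in the Euclidean norm.
\end{theorem}

\begin{corollary}[Polynomial Convergence in Matrix Games]\label{cor:matrix}
In the game of Example~\ref{ex}, for any first actions $s_1$, any tie-breaking and every $T\ge2$, fictitious play has duality gap
\[
\gap(x_T)\le\frac{7\max\{2,\ln n\}}{\ln T}.
\]
For $n\ge8$, the profile $x_T$ is therefore an $\varepsilon$-equilibrium whenever $T\ge n^{7/\varepsilon}$.
\end{corollary}

\paragraph{A Sketch of the Proof.}
Consider a matrix game, and suppose that the gap stays near $\varepsilon$. For every window length $h$, the current best response then beats the average of the previous $h$ best responses by about $\varepsilon$. Weight the comparison between times $i>j$ by $1/(i-j)$. The total advantage is of order $\varepsilon T\ln T$. The comparisons are antisymmetric in $i$ and $j$, so this one-sided sum is half of a two-sided sum with kernel $1/(i-j)$. That sum is $\cO(HT)$, which forces $\varepsilon=\cO(H/\ln T)$. In a nonlinear game antisymmetry fails, but monotonicity shows that the symmetric part has the favorable sign.

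\subsection{Proof of Theorem~\ref{thm:fp}}

We use the following form of M.~Riesz's inequality, with the sharp constant of \citet{bk}. For $p\ge2$ and every finitely supported real sequence $(a_j)_{j\in\mathbb Z}$,
\begin{equation}\label{eq:riesz}
\Big(\sum_i\Big|\sum_{j\ne i}\frac{a_j}{j-i}\Big|^p\Big)^{1/p}
\le\pi\cot\Big(\frac{\pi}{2p}\Big)\Big(\sum_j|a_j|^p\Big)^{1/p}.
\end{equation}
The constant is at most $2p$. For $p=2$ it equals $\pi$, and \eqref{eq:riesz} is Hilbert's inequality.

\begin{lemma}\label{lem:H}
For the Euclidean norm, in any dimension, $H\le\pi$. For the $\ell_1$ norm on $\R^n$, $H\le2e\max\{2,\ln n\}$.
\end{lemma}

\begin{proof}
Put $\tilde a_i=\sum_{j\in[T]\setminus\{i\}}a_j/(j-i)$. It suffices to bound $\sum_{i\le T}\nm{\tilde a_i}_*$.

In the Euclidean case, apply \eqref{eq:riesz} with $p=2$ to each coordinate. This gives $\sum_i\nm{\tilde a_i}_2^2\le\pi^2T$, and the Cauchy--Schwarz inequality yields $\sum_{i\le T}\nm{\tilde a_i}_2\le\pi T$.

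In the $\ell_1$ case, every coordinate of every $a_j$ lies in $[-1,1]$. H\"older's inequality and \eqref{eq:riesz}, again applied to each coordinate, give
\[
\sum_{i\le T}\nm{\tilde a_i}_\infty
\le T^{1-1/p}\Big(\sum_{i\le T}\nm{\tilde a_i}_p^p\Big)^{1/p}
\le T^{1-1/p}\cdot2p\,(nT)^{1/p}=2p\,n^{1/p}\,T.
\]
Take $p=\max\{2,\ln n\}$, so that $n^{1/p}\le e$.
\end{proof}

\paragraph{The Comparison Matrix.}
For $t\ge0$, define
\[
U_t=tV(x_t),\qquad E_t=\ip{U_t,x_t},\qquad \Phi_t=t\gap(x_t)=E_t-\min_{u\in\X}\ip{U_t,u}.
\]
All three vanish at $t=0$. For $i,j\ge1$, define
\[
\phi_j=\Phi_j-\Phi_{j-1},\qquad M_{ij}=\ip{U_j-U_{j-1},s_i}-(E_j-E_{j-1}).
\]

\begin{lemma}[Window Inequalities]\label{lem:window}
For all integers $0\le a<b$,
\begin{align}
\sum_{j=a+1}^{b}\big(M_{b+1,j}+\phi_j\big)&\le0,\label{eq:br}\\
\sum_{i=a+1}^{b}\sum_{j=a+1}^{b}M_{ij}=ab\,\ip{V(x_b)-V(x_a),x_b-x_a}&\ge0.\label{eq:mon}
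\end{align}
\end{lemma}

\begin{proof}
For all $t\ge0$ and $i\ge1$, we have $\sum_{j\le t}M_{ij}=\ip{U_t,s_i}-E_t\ge-\Phi_t$. Equality holds when $i=t+1$, because $s_{t+1}$ minimizes $\ip{U_t,\cdot}$ over $\X$. Take $i=b+1$, and subtract the statement for $t=a$ from the one for $t=b$. This gives $\sum_{j=a+1}^bM_{b+1,j}\le\Phi_a-\Phi_b$, which is \eqref{eq:br}.

Since $\sum_{i=a+1}^bs_i=bx_b-ax_a$, the double sum in \eqref{eq:mon} equals
\[
\ip{bV(x_b)-aV(x_a),\,bx_b-ax_a}-(b-a)\big(b\ip{V(x_b),x_b}-a\ip{V(x_a),x_a}\big).
\]
Expanding gives the stated identity. The sign follows from monotonicity.
\end{proof}

The next lemma is the main step. It combines the inequalities of all windows.

\begin{lemma}\label{lem:key}
Let $T\ge2$, and let $c\ge0$ satisfy $-M_{j+1,j}\le c$ for all $j\in[T]$. Then
\[
2T\ln T\cdot\gap(x_T)\le\sum_{i,j\in[T],\ i\ne j}\frac{M_{ij}}{j-i}+\frac32\sum_{i=1}^TM_{ii}+2cT.
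\]
\end{lemma}

\begin{proof}
Throughout the proof, $i$ and $j$ range over $[T]$.

\emph{Best responses.} Fix $i\ge2$. The weight $1/(i-j)$ is positive and increasing in $j\in[i-1]$. It is therefore a nonnegative combination of indicators of intervals $\{a+1,\dots,i-1\}$. Apply \eqref{eq:br} with $b=i-1$ and sum over $i$ to obtain
\begin{equation}\label{eq:one}
\sum_{j<i}\frac{\phi_j}{i-j}\le-\sum_{j<i}\frac{M_{ij}}{i-j}.
\end{equation}

\emph{Monotonicity.} Let $\kappa(0)=3/2$ and $\kappa(r)=1/r$ for $r\ge1$. The second differences $\gamma_h=\kappa(h-1)-2\kappa(h)+\kappa(h+1)$ are nonnegative for all $h\ge1$. Since $\kappa(r)\to0$, telescoping twice gives $\kappa(r)=\sum_{h\ge1}\gamma_h(h-r)_+$. Exactly $(h-|i-j|)_+$ intervals of $h$ consecutive integers contain both $i$ and $j$. Hence, by \eqref{eq:mon},
\begin{equation}\label{eq:two}
\frac32\sum_iM_{ii}+\sum_{i\ne j}\frac{M_{ij}}{|i-j|}
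=\sum_{h\ge1}\gamma_h\sum_{\substack{I\subset\mathbb Z\text{ interval}\\|I|=h}}\ \sum_{i,j\in I\cap[T]}M_{ij}\ \ge\ 0.
\end{equation}

\emph{Combining the two.} Multiply \eqref{eq:one} by two, and add the nonnegative quantity \eqref{eq:two} to its right-hand side. The coefficient of $M_{ij}$ becomes $1/(j-i)$ both for $j<i$ and for $j>i$. Thus
\begin{equation}\label{eq:three}
2\sum_{j<i}\frac{\phi_j}{i-j}\le\sum_{i\ne j}\frac{M_{ij}}{j-i}+\frac32\sum_iM_{ii}.
\end{equation}
Inequality \eqref{eq:br} with $(a,b)=(j-1,j)$ gives $\phi_j\le c$, so $\Phi_{T-r}\ge\Phi_T-cr$. Grouping terms by $r=i-j$ and using $\Phi_T\ge0$, we get
\[
\sum_{j<i}\frac{\phi_j}{i-j}=\sum_{r=1}^{T-1}\frac{\Phi_{T-r}}r\ge\Phi_T\ln T-cT.
\]
Substituting this into \eqref{eq:three} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fp}]
Define $v_j=U_j-U_{j-1}-V(x_0)$ and $\alpha_i=\ip{V(x_0),s_i-s_1}$. We claim that
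\begin{equation}\label{eq:bounds}
\nm{v_j}_*\le2LD,\qquad 0\le M_{jj}\le LD^2,\qquad 0\le\alpha_i\le LD^2.
\end{equation}
Note that $\nm{x_j-x_{j-1}}\le D/j$. The first bound then follows from
\[
v_j=V(x_j)-V(x_0)+(j-1)\big(V(x_j)-V(x_{j-1})\big).
\]
The second follows from \eqref{eq:mon} with $(a,b)=(j-1,j)$. For the third, $s_1$ minimizes $\ip{V(x_0),\cdot}$ and $s_i$ minimizes $\ip{V(x_{i-1}),\cdot}$. Therefore $0\le\alpha_i\le\ip{V(x_0)-V(x_{i-1}),s_i-s_1}\le LD^2$.

By the definition of $M$,
\[
M_{ij}=M_{jj}+\ip{v_j,s_i-s_j}+\alpha_i-\alpha_j.
\]
Together with \eqref{eq:bounds} and $\alpha_1=0$, this gives $-M_{j+1,j}\le3LD^2$ and $|M_{1j}|\le3LD^2$. It also gives the decomposition
\[
M_{ij}=\ip{v_j,s_i-s_1}+\alpha_i+M_{1j}.
\]
Apply the definition of $H$ to the first term. Apply Lemma~\ref{lem:H} in dimension one to each of the other two. We obtain
\[
\sum_{i\ne j}\frac{M_{ij}}{j-i}\le(2H+\pi+3\pi)LD^2T.
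\]
Lemma~\ref{lem:key} with $c=3LD^2$ now yields
\[
\ln T\cdot\gap(x_T)\le\big(H+2\pi+\tfrac34+3\big)LD^2\le(H+11)LD^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matrix}]
Lemmas~\ref{lem:window} and~\ref{lem:key} hold for any $s_1\in\X$, since $U_0=0$. In a matrix game, $E_t=0$ and $U_j-U_{j-1}=V(s_j)$. Hence $M_{ij}=\ip{V(s_j),s_i}$ and $M_{ii}=0$. Moreover, $\nm{V(s_j)}_\infty\le1$ and $\nm{s_i}_1=2$. Lemma~\ref{lem:key} with $c=2$ gives $\ln T\cdot\gap(x_T)\le H+2$, where $H$ is the constant of the $\ell_1$ norm. By Lemma~\ref{lem:H}, $H+2\le(2e+1)\max\{2,\ln n\}$, and $2e+1<7$.
\end{proof}

\section{Worst-Case Regret against an Adversary}\label{sec:regret}

We now return to the Euclidean norm and to Algorithm~\ref{alg}. In this section the losses are arbitrary, so the result applies to a player in any game, whatever the others do.

\begin{theorem}[Regret Bound]\label{thm:regret}
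Suppose that $\Omega$ has diameter at most $D$ and that the losses are convex with $\nm{g_t}\le G$. For every $T$, Algorithm~\ref{alg} satisfies
\[
\Reg(T)=\cO\Big(\frac{GDT}{\sqrt{K_T}}+LD^2\big(\log T+\sqrt{T/B}\big)\Big)
=\cO\Big(\frac{(G+LD)DT}{\sqrt{K_T}}\Big).
\]
\end{theorem}

The learner used after a failed test has the following standard guarantee. Appendix~\ref{app:regret} gives a proof for our budget convention.

\begin{lemma}\label{lem:fallback}
Under the same assumptions, there is a deterministic learner with $B$ calls per round whose linearized regret is $\cO(GDT/\sqrt{K_T})$ for every $T$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Linearized regret is subadditive over time intervals. We split $[T]$ into three intervals, some of which may be empty.

The first interval ends at the last test that was passed. Its linearized regret is at most $2GD+\Theta_T$, and $\Theta_T\le122LD^2(\ln T+2\sqrt{T/B})$.

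The second interval is the next phase, say phase $k$, which is either unfinished or ends with a failed test. This phase has started by round $T$, so $T\ge1+\sum_{j<k}(j+1)/B\ge k^2/(2B)$. Its length is therefore at most $n_k\le1+k/B\le1+\sqrt{2T}$. Each of its rounds contributes at most $GD$.

The third interval is covered by Lemma~\ref{lem:fallback}. Since $\sqrt T\le T/\sqrt{K_T}$, adding the three bounds proves the theorem.
\end{proof}

\section{Last-Iterate Convergence Rate with an Anchor}\label{sec:last}

Suppose now that every player runs Algorithm~\ref{alg}. In this section $x_k$, $y_k$, $z_k$ and $w_t$ denote profiles.

\begin{theorem}[Last-Iterate Convergence Rate]\label{thm:last}
Consider an $L$-smooth monotone game in which $\X$ has diameter at most $D$. If all players use Algorithm~\ref{alg} with the same $B$, $L$ and $D$, then no test ever fails. The profile $w_T$ played in any round $T\ge3$ satisfies
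\[
\tgap(w_T)\le\gap(w_T)\le\frac{122LD^2}{\min\{T,\sqrt{BT}\}}.
\]
\end{theorem}

\paragraph{A Sketch of the Proof.}
The average moves from $x_{k-1}$ straight toward $z_k$. By monotonicity, deviating to $z_k$ can only become less attractive along this move, so that deviation is controlled by the previous gap. Every other deviation is compared with $z_k$, which is nearly optimal against $V(y_k)$. The error from using $V(y_k)$ in place of $V(x_k)$ is absorbed by the curvature of the anchor.

\subsection{Proof of Theorem~\ref{thm:last}}

We first analyze \eqref{AOFP} without the test. The players' phases are synchronized, so the profile of their vectors $\hat g_k$ is $V(y_k)$.

\paragraph{Potential Function.}
Let $A_k=k(k+1)/2$, so that $A_k\tau_k=k$ and $A_k(1-\tau_k)=A_{k-1}$. For $k\ge0$, define
\[
P_k=\max_{u\in\X}\Big\{A_k\ip{V(x_k),x_k-u}-2Lk\nm{u-x_0}^2+\frac{Lk}2\nm{u-z_k}^2\Big\}.
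\]
Then $P_0=0$. We begin with the accuracy of the responses.

\begin{lemma}\label{lem:resp}
For all $k\ge1$ and $u\in\X$,
\begin{align}
A_k\ip{V(y_k),z_k-u}&\le2Lk\big(\nm{u-x_0}^2-\nm{z_k-x_0}^2\big)-Lk\nm{u-z_k}^2+16LD^2,\label{eq:r1}\\
\ip{V(y_k),z_k-u}&\le10LD^2.\label{eq:r2}
\end{align}
\end{lemma}

\begin{proof}
Let $\Psi(z)=A_k\ip{V(y_k),z}+2Lk\nm{z-x_0}^2$. This is the sum of the players' functions $A_k\psi_k^i$, each of which has a $4Lk$-Lipschitz gradient. By Lemma~\ref{lem:fw},
\[
\Psi(z_k)-\min_\X\Psi\le\sum_i\frac{8LkD_i^2}{k+2}\le8LD^2.
\]
Comparing $z_k$ with $u$ gives $A_k\ip{V(y_k),z_k-u}\le(2k+8)LD^2$. This implies \eqref{eq:r2}, because $A_k\ge k\ge1$. Comparing $z_k$ with the midpoint of $z_k$ and $u$ gives
\[
\Psi(z_k)-8LD^2\le\Psi\Big(\frac{z_k+u}2\Big)=\frac{\Psi(z_k)+\Psi(u)}2-\frac{Lk}2\nm{u-z_k}^2,
\]
which rearranges to \eqref{eq:r1}.
\end{proof}

\begin{lemma}\label{lem:pot}
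For all $k\ge1$, we have $P_k\le P_{k-1}+\frac{33}2LD^2$ and $\gap(x_k)\le37LD^2/(k+1)$.
\end{lemma}

\begin{proof}
Fix $u\in\X$. Since $A_k(x_k-z_k)=A_{k-1}(x_{k-1}-z_k)$,
\begin{align*}
A_k\ip{V(x_k),x_k-u}
={}&\underbrace{A_{k-1}\ip{V(x_k),x_{k-1}-z_k}}_{\mathbf I}
+\underbrace{A_k\ip{V(y_k),z_k-u}}_{\mathbf{II}}\\
&+\underbrace{A_k\ip{V(x_k)-V(y_k),z_k-u}}_{\mathbf{III}}.
\end{align*}
We have $x_k-x_{k-1}=\tau_k(z_k-x_{k-1})$. Monotonicity, followed by the definition of $P_{k-1}$ at the point $z_k$, gives
\begin{align*}
\mathbf I&\le A_{k-1}\ip{V(x_{k-1}),x_{k-1}-z_k}\\
&\le P_{k-1}+2L(k-1)\nm{z_k-x_0}^2-\frac{L(k-1)}2\nm{z_k-z_{k-1}}^2.
\end{align*}
The term $\mathbf{II}$ is bounded by \eqref{eq:r1}. Since $A_k(x_k-y_k)=k(z_k-z_{k-1})$, smoothness gives
\[
\mathbf{III}\le Lk\nm{z_k-z_{k-1}}\,\nm{z_k-u}\le\frac{Lk}2\big(\nm{z_k-z_{k-1}}^2+\nm{u-z_k}^2\big).
\]
Add the three bounds and drop the term $-2L\nm{z_k-x_0}^2$. The result is
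\[
A_k\ip{V(x_k),x_k-u}-2Lk\nm{u-x_0}^2+\frac{Lk}2\nm{u-z_k}^2
\le P_{k-1}+16LD^2+\frac L2\nm{z_k-z_{k-1}}^2.
\]
Maximizing over $u$ proves the first claim. Consequently $A_k\gap(x_k)\le P_k+2LkD^2\le\frac{37}2LkD^2$, which is the second claim.
\end{proof}

It remains to pass from the averages to the profiles that are played.

\begin{lemma}\label{lem:played}
For all $k\ge1$, we have $\gap(y_{k+1})\le61LD^2/(k+2)$.
\end{lemma}

\begin{proof}
Write $\tau=2/(k+2)$ and $y=y_{k+1}=(1-\tau)x_k+\tau z_k$. We use $\nm{y-x_k}\le\tau D$, $\nm{y-y_k}\le D$, inequality \eqref{eq:r2} and Lemma~\ref{lem:pot}. For every $u\in\X$,
\begin{align*}
\ip{V(y),y-u}&=(1-\tau)\ip{V(y),x_k-u}+\tau\ip{V(y),z_k-u}\\
&\le(1-\tau)\big(\gap(x_k)+\tau LD^2\big)+11\tau LD^2
\le\frac{(37+24)LD^2}{k+2}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
Phase $1$ lasts at most two rounds, so a round $T\ge3$ belongs to some phase $k\ge2$. Since $n_j\le1+j/B$, we have $T\le k+(k+1)^2/(2B)$. One of these two summands is at least $T/2$. Hence $k+1\ge\min\{T/2,\sqrt{BT}\}\ge K_T/2$. Lemma~\ref{lem:played} gives
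\[
\gap(w_T)=\gap(y_k)\le\frac{61LD^2}{k+1}\le\frac{122LD^2}{K_T}.
\]

Now include the test. Suppose that no player has failed a test before the end of the current phase, in round $t$. The bound above then holds in rounds $3,\dots,t$. For each player $i$ and each $u^i\in\X^i$, we have $\ip{V^i(w_r),w_r^i-u^i}\le\gap(w_r)$. Therefore $\rho_t^i\le\sum_{r=3}^t\gap(w_r)\le\Theta_t$, and every player passes. By induction, no test ever fails.
\end{proof}

\begin{remark}
Summing over rounds bounds each player's dynamic regret after round $2$ by $\cO(LD^2(\log T+\sqrt{T/B}))$. The proof also applies to any monotone $L$-Lipschitz variational inequality on a compact convex set. It finds a point of gap $\varepsilon$ with $\cO(LD^2/\varepsilon)$ operator evaluations and $\cO(L^2D^4/\varepsilon^2)$ linear minimizations, for $\varepsilon\le LD^2$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

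We first observe that the requirement to play feasible actions restricts every learner.

\begin{lemma}\label{lem:hull}
Each action of a learner lies in the convex hull of $x_0$ and the oracle answers received so far.
\end{lemma}

\begin{proof}
Fix the learner's randomness and the history before the action. Let $\Omega'\subseteq\Omega$ be the convex hull in the statement. Each answer received so far lies in $\Omega'$ and minimizes its query over $\Omega$, so it also minimizes the query over $\Omega'$. The same history therefore occurs for the set $\Omega'$ with a suitable oracle. The learner must be feasible for that set too.
\end{proof}

Call a profile \emph{discovered} if each of its components lies in the corresponding player's convex hull.

\subsection{Dynamics without an Anchor}

\begin{definition}
A dynamics is gradient-spanned if every oracle query of each player $i$ is a linear combination of vectors $V^i(x)$ at discovered profiles $x$.
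\end{definition}

We allow such a dynamics unlimited gradient evaluations and communication. The class includes fictitious play with arbitrary weights, its alternating and optimistic variants, and the double oracle method \citep{mgb}. Algorithm~\ref{alg} lies outside the class because its queries contain the anchor term.

\begin{theorem}[Fictitious Play Is Optimal in Its Class]\label{thm:span}
For all $L,D>0$ and $Q\ge1$, there is an $L$-smooth bilinear zero-sum game of diameter at most $D$, together with initial actions and oracles, with the following property. If a gradient-spanned dynamics has made at most $Q$ calls in total, then every discovered profile $x$ satisfies
\[
\tgap(x)\ge\frac{LD^2}{4\lceil\log_2(Q+2)\rceil}.
\]
\end{theorem}

\begin{proof}
We embed the game in which the larger number wins. Let $d=\lceil\log_2(Q+2)\rceil$, and identify the integers $0,\dots,2^d-1$ with binary strings of length $d$. Take orthonormal vectors $e_\sigma$ indexed by the nonempty binary strings $\sigma$ of length at most $d$. With $r=D/\sqrt8$, set
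\[
a_i=\frac r{\sqrt d}\sum_{l=1}^de_{i_1\cdots i_l},
\qquad
b_j=\frac r{\sqrt d}\sum_{l=1}^d(2j_l-1)\,e_{j_1\cdots j_{l-1}(1-j_l)}.
\]
These vectors have norm $r$. Only the first position where $i$ and $j$ differ contributes to their inner product, so $\ip{a_i,b_j}=\frac{r^2}d\operatorname{sign}(j-i)$.

Let $\X^1=\operatorname{conv}\{a_i\}$, $\X^2=\operatorname{conv}\{b_j\}$ and $\ell^1=-\ell^2=L\ip{x^1,x^2}$. This game is $L$-smooth and has diameter at most $D$. The initial actions are $a_0$ and $b_0$. Each oracle returns the optimal $a_i$ or $b_j$ of smallest index.

We claim that all answers to the first $q\le Q$ calls have index at most $q$. Suppose this holds for some $q<Q$. The next query of player $1$ lies in the span of $b_0,\dots,b_q$, so it takes the same value on all $a_i$ with $i>q$. The answer therefore has index at most $q+1$. The argument for player $2$ is symmetric.

The index $m=2^d-1$ exceeds $Q$. Every discovered profile $x$ thus satisfies
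\[
\tgap(x)\ge L\ip{x^1,b_m}-L\ip{a_m,x^2}=\frac{2Lr^2}d=\frac{LD^2}{4d}.\qedhere
\]
\end{proof}

Taking $Q=2T$ shows that the Euclidean bound of Theorem~\ref{thm:fp} is tight up to a constant.

\subsection{Arbitrary Learners}

\begin{theorem}[Double Optimality]\label{thm:lower}
Let $1\le B\le T$ and $L,D,G>0$. The following statements hold for all learners with $B$ calls per round, including randomized ones.
\begin{enumerate}
\item[(a)] There is an $L$-smooth bilinear zero-sum game of diameter at most $D$, with initial actions and oracles, in which $\tgap(w_T)\ge LD^2/(12K_T)$.
\item[(b)] For each learner there are a set of diameter at most $D$, an initial action, an oracle, and a fixed sequence of convex losses with gradients bounded by $G$, such that $\mathbb E[\Reg(T)]\ge GDT/(16\sqrt{K_T})$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part (a)]
We use the sparsity argument of \citet{jaggi} and \citet{lan}. Let $d=4BT$ and $r=D/\sqrt6$. Let $\X^1=r\Delta_d$, let $\X^2$ be the ball of radius $r$ about the origin in $\R^d$, and let $\ell^1=-\ell^2=L\ip{x^1,x^2}$. Player $1$ starts at a vertex, and its oracle returns vertices.

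By Lemma~\ref{lem:hull}, the action $w_T^1$ has at most $B(T-1)+1\le BT$ nonzero coordinates. Hence $\nm{w_T^1}\ge r/\sqrt{BT}$. The smallest coordinate of $w_T^2$ is at most $r/\sqrt d$. Therefore
\[
\tgap(w_T)=Lr\nm{w_T^1}-Lr\min_j(w_T^2)_j\ge\frac{Lr^2}{2\sqrt{BT}}=\frac{LD^2}{12K_T}.\qedhere
\]
\end{proof}

Part (b) is proved in Appendix~\ref{app:lower}. For $B>T$ we have $K_T=T$, and the classical lower bounds apply. Even when projections are available, every learner has worst-case regret $\Omega(\sqrt T)$ \citep{abrt}. Likewise, every deterministic first-order method has worst-case duality gap $\Omega(1/T)$ on smooth convex-concave games \citep{nem,ox}. Hence Algorithm~\ref{alg} is doubly optimal for every budget.

\section{Related Work}

\paragraph{Fictitious Play.}
\citet{dp} proved a lower bound of order $T^{-1/n}$ for the $n\times n$ identity matrix under adversarial tie-breaking. \citet{wang} refuted Karlin's conjecture without relying on ties. These results fix the game and let $T$ grow, and in that regime Shapiro's bound is eventually smaller than Corollary~\ref{cor:matrix}. Our result concerns the time needed to reach a given accuracy in a large game. The rate $\cO(1/\sqrt T)$ holds for diagonal matrices with lexicographic tie-breaking \citep{alw}. The continuous-time process is well understood \citep{harris,hs}.

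For nonlinear problems, \citet{gjl} obtain rates under additional curvature assumptions. \citet{hough} proves asymptotic convergence for monotone operators. \citet{harks} proves last-iterate rates on polytopes under conditions beyond monotonicity.

The larger-number game behind Theorem~\ref{thm:span} is a familiar hard case for the double oracle method \citep{zs}. Its logarithmic factorization norm is classical \citep{kp}, and we use the standard binary-tree factorization.

\paragraph{Last-Iterate Convergence.}
With projections, optimistic gradient has rate $\Theta(1/\sqrt T)$ \citep{gpd,coz}, and AOG has rate $\cO(1/T)$ \citep{cz}. For games with linear utilities, \citet{clwz} turn average-iterate guarantees into last-iterate guarantees by playing running averages and differencing the rescaled feedback. Our increments $U_j-U_{j-1}$ are these differences, and \eqref{eq:mon} is what allows us to use them without linearity. In a matrix game with exact responses, \eqref{AOFP} is a weighted form of optimistic follow-the-regularized-leader \citep{rs}. Its three sequences are arranged as in the accelerated method of \citet{nesterov}.

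\paragraph{Projection-Free Optimization and Learning.}
Solving quadratic subproblems with Frank--Wolfe steps is the sliding technique of \citet{lz}. Bounds of $\cO(\varepsilon^{-2})$ linear minimizations are known for monotone operators with a suitable explicit representation \citep{jn} and for convex-concave problems \citep{gs}. They concern the weak gap or the duality gap of an output point. Theorem~\ref{thm:last} concerns the stronger gap function, a black-box monotone operator, and every profile played after round $2$.

The $\cO(T^{3/4})$ regret bound is due to \citet{hk}, and \citet{weibel} give numerical evidence that it is tight for online Frank--Wolfe methods. Randomization gives better exponents for linear or smooth losses, with dimension-dependent bounds \citep{kv,hm}. We claim no priority for the single-learner statements, Lemma~\ref{lem:fallback} and Theorem~\ref{thm:lower}(b). The first is standard, and bounds like the second may also appear in recent preprints on online learning with linear oracles. We include proofs to keep the paper self-contained.

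\section{Conclusion and Discussion}

We have determined how fast best-responding players can approach equilibrium in smooth monotone games. Fictitious play has worst-case rate $\Theta(1/\log T)$, and no gradient-spanned dynamics is faster. With an anchor and optimism, one best response per round gives the rate $\Theta(1/\sqrt T)$ together with optimal regret. Larger budgets interpolate optimally up to the guarantees available with projections. In zero-sum matrix games, fictitious play needs only polynomially many rounds for each fixed accuracy. We have not shown that the exponent in this last bound is tight.

\paragraph{Open Question:}
Are there zero-sum matrix games with $n$ actions in which fictitious play needs $n^{\Omega(1/\varepsilon)}$ rounds to reach accuracy $\varepsilon$, for each small $\varepsilon$ and all large $n$?

\begin{thebibliography}{99}
\small

\bibitem[Abernethy et~al.(2008)]{abrt}
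J.~Abernethy, P.~Bartlett, A.~Rakhlin, and A.~Tewari. Optimal strategies and minimax lower bounds for online convex games. In \emph{COLT}, 2008.

\bibitem[Abernethy et~al.(2021)]{alw}
J.~Abernethy, K.~Lai, and A.~Wibisono. Fast convergence of fictitious play for diagonal payoff matrices. In \emph{SODA}, 2021.

\bibitem[Ba\~nuelos and Kwa\'snicki(2019)]{bk}
R.~Ba\~nuelos and M.~Kwa\'snicki. On the $\ell^p$-norm of the discrete Hilbert transform. \emph{Duke Mathematical Journal}, 168, 2019.

\bibitem[Brown(1951)]{brown}
G.~W. Brown. Iterative solution of games by fictitious play. In \emph{Activity Analysis of Production and Allocation}, 1951.

\bibitem[Cai and Zheng(2023)]{cz}
Y.~Cai and W.~Zheng. Doubly optimal no-regret learning in monotone games. In \emph{ICML}, 2023. arXiv:2301.13120.

\bibitem[Cai et~al.(2022)]{coz}
Y.~Cai, A.~Oikonomou, and W.~Zheng. Finite-time last-iterate convergence for learning in multi-player games. In \emph{NeurIPS}, 2022.

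\bibitem[Cai et~al.(2025)]{clwz}
Y.~Cai, H.~Luo, C.-Y. Wei, and W.~Zheng. From average-iterate to last-iterate convergence in games: A reduction and its applications. In \emph{NeurIPS}, 2025.

\bibitem[Daskalakis and Pan(2014)]{dp}
C.~Daskalakis and Q.~Pan. A counter-example to Karlin's strong conjecture for fictitious play. In \emph{FOCS}, 2014.

\bibitem[Frank and Wolfe(1956)]{fw}
M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3, 1956.

\bibitem[Garber and Kretzu(2020)]{gk}
D.~Garber and B.~Kretzu. Improved regret bounds for projection-free bandit convex optimization. In \emph{AISTATS}, 2020.

\bibitem[Giang-Tran and Shafiee(2026)]{gs}
K.-H. Giang-Tran and S.~Shafiee. Projection-free algorithms for nonsmooth stochastic convex-concave saddle-point problems. arXiv:2609.35275, 2026.

\bibitem[Gidel et~al.(2017)]{gjl}
G.~Gidel, T.~Jebara, and S.~Lacoste-Julien. Frank--Wolfe algorithms for saddle point problems. In \emph{AISTATS}, 2017.

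\bibitem[Golowich et~al.(2020)]{gpd}
N.~Golowich, S.~Pattathil, and C.~Daskalakis. Tight last-iterate convergence rates for no-regret learning in multi-player games. In \emph{NeurIPS}, 2020.

\bibitem[Halpern(1967)]{halpern}
B.~Halpern. Fixed points of nonexpanding maps. \emph{Bulletin of the AMS}, 73, 1967.

\bibitem[Hammond(1984)]{hammond}
J.~H. Hammond. \emph{Solving Asymmetric Variational Inequality Problems and Systems of Equations with Generalized Nonlinear Programming Algorithms}. PhD thesis, MIT, 1984.

\bibitem[Harks(2026)]{harks}
T.~Harks. Last-iterate convergence of Frank--Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127, 2026.

\bibitem[Harris(1998)]{harris}
C.~Harris. On the rate of convergence of continuous-time fictitious play. \emph{Games and Economic Behavior}, 22, 1998.

\bibitem[Hazan and Kale(2012)]{hk}
E.~Hazan and S.~Kale. Projection-free online learning. In \emph{ICML}, 2012.

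\bibitem[Hazan and Minasyan(2020)]{hm}
E.~Hazan and E.~Minasyan. Faster projection-free online learning. In \emph{COLT}, 2020.

\bibitem[Hofbauer and Sandholm(2009)]{hs}
J.~Hofbauer and W.~H. Sandholm. Stable games and their dynamics. \emph{Journal of Economic Theory}, 144, 2009.

\bibitem[Hough(2026)]{hough}
M.~Hough. Convergence of the Frank--Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104, 2026.

\bibitem[Jaggi(2013)]{jaggi}
M.~Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem[Juditsky and Nemirovski(2016)]{jn}
A.~Juditsky and A.~Nemirovski. Solving variational inequalities with monotone operators on domains given by linear minimization oracles. \emph{Mathematical Programming}, 156, 2016.

\bibitem[Kalai and Vempala(2005)]{kv}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71, 2005.

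\bibitem[Karlin(1959)]{karlin}
S.~Karlin. \emph{Mathematical Methods and Theory in Games, Programming, and Economics}. Addison-Wesley, 1959.

\bibitem[Kwapie\'n and Pe{\l}czy\'nski(1970)]{kp}
S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Mathematica}, 34, 1970.

\bibitem[Lan(2013)]{lan}
G.~Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

\bibitem[Lan and Zhou(2016)]{lz}
G.~Lan and Y.~Zhou. Conditional gradient sliding for convex optimization. \emph{SIAM Journal on Optimization}, 26, 2016.

\bibitem[McMahan et~al.(2003)]{mgb}
H.~B. McMahan, G.~Gordon, and A.~Blum. Planning in the presence of cost functions controlled by an adversary. In \emph{ICML}, 2003.

\bibitem[Nemirovski(1992)]{nem}
A.~Nemirovski. Information-based complexity of linear operator equations. \emph{Journal of Complexity}, 8, 1992.

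\bibitem[Nesterov(2005)]{nesterov}
Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103, 2005.

\bibitem[Ouyang and Xu(2021)]{ox}
Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Mathematical Programming}, 185, 2021.

\bibitem[Rakhlin and Sridharan(2013)]{rs}
A.~Rakhlin and K.~Sridharan. Online learning with predictable sequences. In \emph{COLT}, 2013.

\bibitem[Robinson(1951)]{robinson}
J.~Robinson. An iterative method of solving a game. \emph{Annals of Mathematics}, 54, 1951.

\bibitem[Rosen(1965)]{rosen}
J.~B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33, 1965.

\bibitem[Shapiro(1958)]{shapiro}
H.~N. Shapiro. Note on a computation method in the theory of games. \emph{Communications on Pure and Applied Mathematics}, 11, 1958.

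\bibitem[Wang(2025)]{wang}
Y.~Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv preprint, 2025.

\bibitem[Weibel et~al.(2025)]{weibel}
J.~Weibel, P.~Gaillard, W.~M. Koolen, and A.~Taylor. Optimized projection-free algorithms for online learning: Construction and worst-case analysis. arXiv preprint, 2025.

\bibitem[Yoon and Ryu(2021)]{yr}
T.~Yoon and E.~K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $\cO(1/k^2)$ rate on squared gradient norm. In \emph{ICML}, 2021.

\bibitem[Zhang and Sandholm(2024)]{zs}
B.~H. Zhang and T.~Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. In \emph{IJCAI}, 2024.

\end{thebibliography}

\appendix

\section{Missing Proofs in Section~\ref{sec:regret}}\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:fallback}]
Suppose first that the horizon $T$ is known. Put
\[
m=\lfloor K_T\rfloor,\qquad h=\lceil T/m\rceil\le2T/m,\qquad \lambda=2hG\sqrt m/D.
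\]
Split the rounds into blocks of length $h$, where the last block may be shorter. A full block allows $Bh\ge BT/m\ge m$ calls.

Let $S_k$ be the sum of all gradients in blocks $1,\dots,k$, with $S_{-1}=S_0=0$. Let $u_k$ minimize $F_k(u)=\ip{S_k,u}+\frac\lambda2\nm{u-x_0}^2$ over $\Omega$. The learner plays $v_1=x_0$ in block $1$. In block $k\ge2$ it plays $v_k=\FW_m(F_{k-2})$, which it computes during block $k-1$.

Lemma~\ref{lem:fw} and $\lambda$-strong convexity give $\nm{v_k-u_{k-2}}\le2D/\sqrt m$. The point $u_k$ is the projection of $x_0-S_k/\lambda$ onto $\Omega$, so $\nm{u_k-u_{k-2}}\le2hG/\lambda=D/\sqrt m$. Thus $\nm{v_k-u_k}\le3D/\sqrt m$.

Next, $F_0(u_0)=0$ and $F_k(u_k)\ge F_{k-1}(u_{k-1})+\ip{S_k-S_{k-1},u_k}$. Summing gives $\sum_k\ip{S_k-S_{k-1},u_k-u}\le\lambda D^2/2$ for every $u\in\Omega$. The linearized regret is therefore at most
\[
\frac{\lambda D^2}2+\frac{3GDT}{\sqrt m}\le\frac{5GDT}{\sqrt m}\le\frac{5\sqrt2\,GDT}{\sqrt{K_T}}.
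\]
The same bound holds for every prefix of the horizon, as one sees by setting the later gradients to zero.

For an unknown horizon, restart with horizons $1,2,4,\dots$. The quantity $T/\sqrt{K_T}=\max\{\sqrt T,\,T^{3/4}B^{-1/4}\}$ grows by a factor of at least $\sqrt2$ when $T$ doubles. The bounds for the successive runs thus sum to $\cO(GDT/\sqrt{K_T})$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $h=\lfloor\sqrt{T/B}\rfloor\ge1$ and $m=Bh$, so that $mh\le T$. Choose an integer $d$ large enough that
\[
\frac{BT\sqrt m}d+\frac1{\sqrt d}\le\frac1{2\sqrt m}.
\]
Define
\[
Y=\Big\{y\in[0,m^{-1/2}]^d:\ \sum_jy_j\le\sqrt m\Big\},\qquad\Omega=Y\times\Delta_d.
\]
Both factors lie in the nonnegative part of the unit ball, so $\Omega$ has diameter at most $2$. Fix an initial action and an oracle whose outputs always have a vertex of $\Delta_d$ as their second component.

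Draw $J_1,\dots,J_m$ independently and uniformly from $[d]$. Split the first $mh$ rounds into $m$ blocks of length $h$. In block $k$ the loss is
\[
f(y,p)=-y_{J_k}+\nm p.
\]
It is convex and differentiable on $\Omega$, and its gradient has norm $\sqrt2$. All later losses are zero.

For the comparator, let $y$ be $m^{-1/2}$ times the indicator of $\{J_1,\dots,J_m\}$, and let $p$ be uniform. Its loss is $-m^{-1/2}+d^{-1/2}$ in each of the first $mh$ rounds.

Now fix a round in block $k$. Call the initial action and the answers received before block $k$ \emph{old}, and call the later answers \emph{new}. There are at most $BT$ old points, and they are independent of $J_k$. Let $\xi$ be the largest value of $y_{J_k}$ among them. Since the coordinates of each point of $Y$ sum to at most $\sqrt m$, we have $\mathbb E[\xi]\le BT\sqrt m/d$. There are at most $Bh=m$ new points.

By Lemma~\ref{lem:hull}, the learner's action $(y,p)$ is a convex combination of old and new points. Let $\alpha$ be the total weight of the new points. Then $y_{J_k}\le\xi+\alpha/\sqrt m$. The vector $p$ has mass at least $\alpha$ on a set of at most $m$ coordinates, so $\nm p\ge\alpha/\sqrt m$. The learner's loss is therefore at least $-\xi$.

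By the choice of $d$, the expected regret is at least
\[
\frac{mh}{2\sqrt m}=\frac{\sqrt B\,h^{3/2}}2\ge2^{-5/2}\,T^{3/4}B^{-1/4}=2^{-5/2}\frac T{\sqrt{K_T}},
\]
where we used $h\ge\frac12\sqrt{T/B}$. Some fixed choice of $J_1,\dots,J_m$ attains this bound. Rescaling to diameter $D$ and gradient norm $G$ multiplies the regret by $2^{-3/2}GD$, which proves the claim.
\end{proof}

\end{document}
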